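# Gains from feedback trading with vanishing delay: crashes and $M_1$ stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large investor whose position follows a function of the quoted price moves the price to which she reacts. We study such rules in the Black–Scholes model with transient exponential price impact, for a non-degenerate initial state. Rules are bounded, have a bounded continuous slope in the log price and admit no interval of equilibria. Each rule is implemented without delay by exactly one càdlàg strategy satisfying a natural jump condition, even if the feedback causes crashes. Suppose that orders are instead spread over time by an exponentially bounded probability density. We show that, as the delay vanishes, the proceeds converge in Skorokhod's $M_1$ topology, in probability, for all rules of slope at least $-\gamma$ if and only if a resolvent of this density is non-negative. The delays that are stable for all rules are thus the geometrically infinitely divisible ones. The moving average, although stable in open loop, is not among them. The proof includes pathwise uniqueness for scalar SDEs with additive noise whose drift is a bounded monotone functional of the past.

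MSC2020 subject classifications: 60H10, 60G17, 45D05, 47J40, 91G15

## 1 Introduction

Since Wong and Zakai [WZ65], a standard way to give meaning to an equation with an irregular input has been to smooth the input and pass to the limit. When the input is a control, two situations have to be told apart. An open-loop control is a given process, which can be smoothed before it acts on the system. A closed-loop control is computed from the state of the system, so smoothing alters the control that is being smoothed.

For a large investor with transient price impact, Becherer, Bilarev and Frentrup [BBF19] proved open-loop stability: her proceeds depend continuously on her strategy in Skorokhod's $M_1$ topology. In particular, they change little if the strategy is replaced by its moving average over a short window [BBF19, Cor. 3.10]. But delta hedging, portfolio insurance and rebalancing are specified by *rules*, which prescribe the position as a function of the quoted price, and this price contains the investor's own impact. We ask whether the proceeds from a rule converge when its orders are executed faster and faster, and whether the answer depends on how the orders are spread over time.

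Even the candidate for the limit is in question. If a rule sells strongly into a falling market, several prices are consistent with it. The price has to jump between them, and its value depends on the past. Through the resilience of the market, this discontinuous and path-dependent quantity enters the drift of the process that drives it.

We answer these questions for the Black–Scholes model with exponential multiplicative impact and a Lipschitz resilience function. Rules may depend on time and need not be monotone. They are bounded, have a bounded continuous derivative in the log price, and admit no interval of equilibria. The initial state has to be non-degenerate (Assumption 2.1), as it is for almost every initial price. Theorem 4.2 shows that exactly one strategy meets the rule at all times and makes only block trades that the rule itself sustains.

Our main Theorem 5.2 concerns execution delays with an exponentially bounded density $k$. Positions, prices and proceeds converge to those of this strategy in $M_1$, in probability, for all rules of slope at least $-\gamma$, if and only if the resolvent $k_\gamma$ in (2.6) is non-negative. So every such density is stable for non-decreasing rules, and exactly the geometrically infinitely divisible ones are stable for all rules. For the moving average, an arbitrarily small negative slope can destroy $M_1$ convergence and can even change the limiting proceeds.

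Feedback from hedging has a long history. Gennotte and Leland [GL90] explain crashes by multiple equilibria in a static model. Frey and Stremme [FS97] derive price dynamics when the feedback is weak enough for the equilibrium to be unique, and Schönbucher and Wilmott [SW00] discuss jumps between branches of equilibria. Hysteresis as the limit of a scalar ODE with a small relaxation time and a given input is studied in [Kre05].

Closest to our limit theorem are the results of [DIRT15, HPRRS23] on delayed feedback through hitting times in McKean–Vlasov equations. They also use the $M_1$ topology, and their physical jump condition is a relative of our condition (J). There the feedback has one sign and is carried by an increasing loss process. Here the position has no monotonicity in time and the feedback can have either sign, so the shape of the kernel matters. We know of no earlier necessary and sufficient condition on the kernel, nor of a strong uniqueness result for the crashing price under resilience.

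The uniqueness rests on a result about SDEs which may be of separate interest. With additive Brownian noise, a bounded measurable drift depending on the current state gives a unique strong solution [Zvo74], while a bounded path-dependent drift need not [Tsi75]. Certain drifts involving the running maximum are treated in [BHO09]. Theorem 4.1 gives strong existence and pathwise uniqueness in dimension one for every bounded drift that is a non-decreasing or a non-increasing functional of the past. No continuity is required.

Several tools are borrowed. Half-relaxed limits are due to Barles and Perthame [BP87]. Non-negative resolvents are a classical source of comparison results for Volterra equations [CN81], and geometric infinite divisibility was introduced in [KMM84]. Small monotone shifts of the input are used for the supercooled Stefan problem in [CRS23]. The passage from pathwise uniqueness to convergence in probability follows [GK96].

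Section 2 sets up the model. Section 3 constructs the price for a given input path, and Section 4 closes the loop. Section 5 proves the stability theorem, and Section 6 gives examples. Two lemmas on convolution equations are in the appendix.

## 2 A model for feedback trading under transient price impact

Let $W$ be a Brownian motion on a filtered probability space satisfying the usual conditions. The unaffected price is $\bar S_t=\bar S_0\exp(\mu t+\sigma W_t)$ with $\sigma>0$. A strategy is an adapted càdlàg process $\Theta$ of holdings in the risky asset. As in the multiplicative model of [BBF19, Sect. 2], the impact $Y$ and the quoted price $S$ are given by
$$dY_t=-h(Y_t)\,dt+d\Theta_t,\qquad S_t=e^{\lambda Y_t}\bar S_t, \tag{2.1}$$
where $\lambda>0$ and $h$ is Lipschitz. The initial state $(\bar S_0,Y_{0-},\Theta_{0-})$ is deterministic, and processes are extended to negative times by their values at $0-$. The proceeds are
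$$L_t(\Theta)=\frac1\lambda\int_0^te^{\lambda Y_{s-}}\,d\bar S_s-\int_0^tS_s\,h(Y_s)\,ds-\frac1\lambda(S_t-S_{0-}). \tag{2.2}$$
For continuous $\Theta$ of finite variation this equals $-\int_0^tS\,d\Theta$. In general it is the continuous extension identified in [BBF19, Thm. 3.7].

It is convenient to measure log prices in shares. Put
$$U:=\lambda^{-1}\log\bar S,\qquad Z:=Y-\Theta,\qquad X:=U+Z,\qquad P:=\lambda^{-1}\log S=X+\Theta. \tag{2.3}$$
We call $X$ the *input*. It is the log price that would be quoted right after closing the position. It is continuous, because
$$Z_t=Z_0-\int_0^th(Z_s+\Theta_s)\,ds. \tag{2.4}$$
If $\Theta$ is bounded by a constant, then $Z$ is Lipschitz on each bounded interval, with a deterministic constant.

**Definition.** A *rule* is a bounded continuous function $\varphi:[0,\infty)\times\mathbb R\to\mathbb R$ with a bounded continuous derivative $\varphi_p$, such that
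$$\Gamma(t,p):=p-\varphi(t,p)$$
is, for each $t$, not constant on any non-trivial interval of $p$.

The investor aims at the position $\varphi(t,P_t)$. She holds it exactly when $\Gamma(t,P_t)=X_t$, and we call the solutions of this equation *equilibria*. There can be several if $\varphi_p>1$ somewhere. We write $R:=\|\varphi\|_\infty\vee|\Theta_{0-}|$.

Let $p^*$ be the first equilibrium in the direction of the initial order. That is, $p^*=P_{0-}$ if $\Gamma(0,P_{0-})=X_0$. Otherwise $p^*$ is the nearest solution of $\Gamma(0,p)=X_0$ above $P_{0-}$ if $\Gamma(0,P_{0-})<X_0$, and the nearest below $P_{0-}$ if $\Gamma(0,P_{0-})>X_0$.

**Assumption 2.1.** $\Gamma_p(0,p^*)>0$.

**Remark 2.2.** Given $\varphi$, $Y_{0-}$ and $\Theta_{0-}$, this holds for Lebesgue-almost every $\bar S_0$. If $p^*\ne P_{0-}$, then $\Gamma_p(0,p^*)\ge0$, so failure makes $X_0$ a critical value of $\Gamma(0,\cdot)$. These values form a null set by Sard's theorem. If $p^*=P_{0-}$, failure makes $P_{0-}$ one of the countably many isolated solutions of $\varphi(0,\cdot)=\Theta_{0-}$.

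A *kernel* is a probability density $k$ on $(0,\infty)$ with $k(u)\le Ce^{-cu}$ for some $C,c>0$. For $\varepsilon>0$, let every change of the target be executed over time according to the density $k(\cdot/\varepsilon)/\varepsilon$. The resulting position is
$$\Theta^\varepsilon_t=\int_0^\infty k(u)A^\varepsilon_{t-\varepsilon u}\,du,\qquad A^\varepsilon_s:=\begin{cases}\varphi(s,P^\varepsilon_s),&s\ge0,\\ \Theta_{0-},&s<0,\end{cases} \tag{2.5}$$
where $P^\varepsilon,X^\varepsilon,Z^\varepsilon,S^\varepsilon$ belong to $\Theta^\varepsilon$ itself. Equations (2.4) and (2.5) form a Volterra system with bounded kernels and Lipschitz non-linearities. Picard iteration gives, path by path, a unique solution. It is continuous and adapted, and $|\Theta^\varepsilon|\le R$. The choice $k=\mathbf 1_{(0,1)}$ is the moving average of [BBF19], now in closed loop.

Our candidate for the limit is the following.

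**Definition.** A strategy $\Theta$ is an *instantaneous execution* of $\varphi$ if, almost surely, for all $t\ge0$:

- **(E)** $\Theta_t=\varphi(t,X_t+\Theta_t)$;
- **(J)** $\big(\varphi(t,X_t+\theta)-\theta\big)\Delta\Theta_t\ge0$ for all $\theta$ between $\Theta_{t-}$ and $\Theta_t$.

Condition (J) says that at no point during a block trade does the rule ask for a trade in the opposite direction.

Finally, for $\gamma\ge0$ the *resolvent* $k_\gamma$ is the unique locally bounded solution on $(0,\infty)$ of
$$k_\gamma+\gamma\,k*k_\gamma=(1+\gamma)k. \tag{2.6}$$
If $k_\gamma\ge0$ (always meant almost everywhere), then $k_\gamma\le(1+\gamma)k$, and integrating (2.6) shows that $k_\gamma$ is again a kernel.

## 3 The price as a functional of the input path

Fix a rule. Let $\mathcal C$ be the space of continuous real functions on $[0,\infty)$ with locally uniform convergence, and set $x_t:=x_0$ for $t<0$. For $x\in\mathcal C$, the excess demand at log price $p$ is
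$$e^x(t,p):=x_t-\Gamma(t,p).$$
Let $\theta$ solve (2.5) with $x+\theta$ in place of $P^\varepsilon$, and put $p^\varepsilon[x]:=x+\theta$. This is a continuous and non-anticipative function of $x$. If $k_\gamma\ge0$, convolving (2.6) with the target gives
$$\theta_t=\int_0^\infty k_\gamma(u)\,\Psi^x(t-\varepsilon u,\theta_{t-\varepsilon u})\,du,\qquad \Psi^x(s,\theta):=\theta+\mathbf 1_{\{s\ge0\}}\frac{e^x(s,x_s+\theta)}{1+\gamma}. \tag{3.1}$$
The advantage of this form is that $\Psi^x$ is non-decreasing in $\theta$ when $\varphi_p\ge-\gamma$.

### 3.1 Sub- and supersolutions

**Definition.** Let $q:(0,\infty)\to\mathbb R$ satisfy $|q-x|\le R$, and set $q(0):=x_0+\Theta_{0-}$. We call $q$ a *subsolution* for $x$ if it is upper semicontinuous on $(0,\infty)$ and

- **(a)** $e^x(t,q(t))\ge0$ for all $t>0$;
- **(b)** if $0\le s<t$, $q(s)<c$ and $e^x(\cdot,c)<0$ on $[s,t]$, then $q(t)\le c$.

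We call $q$ a *supersolution* if it is lower semicontinuous on $(0,\infty)$ and

- **(a′)** $e^x(t,q(t))\le0$ for all $t>0$;
- **(b′)** if $0\le s<t$, $q(s)>c$ and $e^x(\cdot,c)>0$ on $[s,t]$, then $q(t)\ge c$.

**Lemma 3.1** (Comparison). *Let $q$ be a subsolution for $x$ and $q'$ a supersolution for $x'$, where $x<x'$ on $(0,t]$. If $x_0<x'_0$, or if $q(s)\le q'(s)$ for some $s\in(0,t]$, then $q(t)<q'(t)$.*

*Proof.* For $s\in(0,t]$, conditions (a) and (a′) give
$$\Gamma(s,q(s))\le x_s<x'_s\le\Gamma(s,q'(s)). \tag{3.2}$$
In particular $q(s)\ne q'(s)$. The set $B:=\{s\in(0,t]:q(s)\ge q'(s)\}$ is closed in $(0,t]$. If $s\in B$, then by (3.2) there is $c\in(q'(s),q(s))$ with $x_s<\Gamma(s,c)<x'_s$. These inequalities persist at times near $s$. So (b) and (b′) give $q(r)\ge c\ge q'(r)$ for all $r$ in a left neighbourhood of $s$.

Suppose that $t\in B$. Then $B=(0,t]$, which excludes the second hypothesis. Under the first, take $s_n\downarrow0$ with $q(s_n)\to q_*$ and $q'(s_n)\to q'_*\le q_*$. Passing to the limit in (3.2), we find $c\in(q'_*,q_*)$ with $x_0<\Gamma(0,c)<x'_0$. Conditions (b) and (b′) on $[0,s_n]$, for large $n$, give $q(0)\ge c\ge q'(0)$. This contradicts $x_0<x_0'$. ∎

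**Lemma 3.2.** *Assume $\varphi_p\ge-\gamma$ and $k_\gamma\ge0$. Let $x^n\to x$ in $\mathcal C$, $\varepsilon_n\to0$ and $p^n:=p^{\varepsilon_n}[x^n]$. Then*
$$\overline p(t):=\limsup_{n\to\infty,\ s\to t}p^n(s),\qquad \underline p(t):=\liminf_{n\to\infty,\ s\to t}p^n(s),\qquad t>0,$$
*are a subsolution and a supersolution for $x$, respectively. Moreover, if $c>x_0+\Theta_{0-}$ and $e^x(\cdot,c)<0$ on $[0,t]$, then $p^n<c$ on $(-\infty,t]$ for large $n$. The symmetric statement holds from below.*

*Proof.* By symmetry it suffices to consider $\overline p$. Suppose that, along a subsequence,
$$0\le s_n\to s_*,\qquad p^n(s_n)\to c,\qquad \limsup_n p^n(s_n-\varepsilon_nu)\le c\quad\text{for all }u>0,$$
and that $s_*>0$ or $c>x_0+\Theta_{0-}$. We claim that $e^x(s_*,c)\ge0$.

Consider (3.1) at time $s_n$. Its left side tends to $c-x_{s_*}$. By monotonicity, the upper limit of the term $\Psi^{x^n}$ on the right is at most $c-x_{s_*}+e^x(s_*,c)/(1+\gamma)$ if $s_*>0$. If $s_*=0$, it is at most the maximum of this number and $\Theta_{0-}$. So $e^x(s_*,c)<0$ would contradict Fatou's lemma, and the claim follows.

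Choosing $s_n\to t$ with $p^n(s_n)\to\overline p(t)$ gives (a). In the situation of (b), there is $\eta>0$ such that $e^x(\cdot,c)<0$ on $[s,t+\eta]$ and $p^n<c$ on $[s-\eta,s]$ for large $n$. If infinitely many $p^n$ reached $c$ in $(s,t+\eta]$, their first hitting times would contradict the claim. This proves (b), and with $s=0$ also the last assertion. ∎

### 3.2 Extremal solutions

The kernel $k(u)=e^{-u}$ has $k_\gamma(u)=(1+\gamma)e^{-(1+\gamma)u}\ge0$ for all $\gamma$. Let $\overline p[x]$ and $\underline p[x]$ be the functions of Lemma 3.2 for this kernel, with $x^n=x$ and $\varepsilon_n=1/n$. By Lemma 3.1, $\overline p[x+a]<\underline p[x+a']$ for constants $a<a'$. For $t>0$ we can therefore define
$$H^\pm_t[x]:=\lim_{a\downarrow0}\overline p[x\pm a](t)=\lim_{a\downarrow0}\underline p[x\pm a](t). \tag{3.3}$$
The limits are monotone, and $H^-\le H^+$. We call $x$ *good* if $H^+_t[x]=H^-_t[x]$ for all rational $t>0$.

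**Lemma 3.3.**

1. *The functionals $H^\pm$ are Borel, non-anticipative and non-decreasing in $x$. The path $H^+[x]$ is the largest subsolution for $x$, and $H^-[x]$ is the smallest supersolution.*
2. *If $x$ is good, then $H_t[x]:=\lim_{s\downarrow t}H^+_s[x]$, $t\ge0$, exists and is càdlàg. With $H_{0-}:=x_0+\Theta_{0-}$, the path $H-x$ satisfies (E) and (J) for the input $x$. Moreover,*
$$H^+_t=H_{t-}\vee H_t,\quad H^-_t=H_{t-}\wedge H_t\quad(t>0),\qquad \Gamma_p(t,H_t)\ge0\quad(t\ge0). \tag{3.4}$$

*Proof.* 1. In (3.3) we may also use $\limsup_n p^{1/n}[x\pm a](t)$, which lies between the two expressions there. Hence $H^\pm$ are Borel and non-anticipative. Lemma 3.1 shows that they are monotone and that $H^+$ dominates every subsolution. As a decreasing limit of the $\overline p[x+a]$, the path $H^+[x]$ is upper semicontinuous and satisfies (a). It satisfies (b) because the hypotheses of (b) remain true for $\overline p[x+a]$ and $x+a$ when $a$ is small. The argument for $H^-$ is symmetric.

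2. The path $H^+$ also satisfies (b′), since the hypotheses of (b′) pass to $\underline p[x+a]$ and $x+a$ for every $a>0$. Likewise $H^-$ satisfies (b). So if $e^x(t,c)\neq0$, then near time $t$ the paths $H^\pm$ can cross the level $c$ in only one direction. By the definition of a rule, such levels are dense for each $t$. Consequently $H^\pm$ have one-sided limits everywhere, and their values at $t>0$ lie between these limits. For good $x$ the two paths have the same one-sided limits. Semicontinuity now gives the identities in (3.4).

At rational times, (a) and (a′) give $e^x(t,H_t)=0$, and (E) follows by right-continuity. If $H_{t-}<c<H_t$, then $e^x(t,c)<0$ would violate (b) for $H^+$. Downward jumps are symmetric, so (J) holds.

Finally, at rational $t>0$ the points $q_a:=\underline p[x+a](t)$ decrease to $H_t$ as $a\downarrow0$, while $\Gamma(t,q_a)\ge x_t+a>\Gamma(t,H_t)$. Thus $\Gamma_p(t,H_t)\ge0$, and this extends to all $t$ by right-continuity. ∎

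An input that touches a local extremum of $\Gamma$ and turns back need not be good. The next lemma shows that such ambiguities have probability zero, however many extrema $\Gamma$ has.

**Lemma 3.4.** *Let Assumption 2.1 hold. Let $X=U+Z$, where $Z$ is any adapted process starting at $Y_{0-}-\Theta_{0-}$ that is Lipschitz on bounded intervals with deterministic constants. Then $H^+_t[X]=H^-_t[X]$ a.s. for each $t>0$. In particular, $X$ is a.s. good and $H[X]$ is a.s. continuous at each fixed $t>0$. Moreover, $H_0[X]=p^*$.*

*Proof.* Let $x\in\mathcal C$ with $x_0=X_0$. By Assumption 2.1 there are levels $c_1<P_{0-}\wedge p^*$ and $c_2>P_{0-}\vee p^*$, arbitrarily close to these bounds, such that
$$e^x(0,\cdot)>0\ \text{ on }[c_1,p^*),\qquad e^x(0,\cdot)<0\ \text{ on }(p^*,c_2]. \tag{3.5}$$
Since $\Gamma_p>0$ near $(0,p^*)$, for small $s$ the function $e^x(s,\cdot)$ has the same sign pattern around a single zero $p^*(s)$, and $p^*(s)\to p^*$ as $s\downarrow0$. Conditions (b) and (b′) give $c_1\le H^-_s\le H^+_s\le c_2$. Then (a) and (a′) give $H^+_s=H^-_s=p^*(s)$ for small $s>0$.

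Apply this to $x^a_s:=x_s+as$ with $a>0$. For small $s$ we get $H^+_s[x]\le H^+_s[x^a]=H^-_s[x^a]$. Lemma 3.1 yields $H^+_t[x]<H^-_t[x^a]$ for all $t>0$.

By Girsanov's theorem we may assume that $Z$ is constant. Then the law of $X^a$ on $[0,t]$ tends to that of $X$ in total variation as $a\downarrow0$, by the Cameron–Martin theorem. Since $|H^\pm_t[x]-x_t|\le R$,
$$\mathbb E\big[H^+_t[X]-X_t\big]\le at+\mathbb E\big[H^-_t[X^a]-X^a_t\big]\longrightarrow\mathbb E\big[H^-_t[X]-X_t\big].$$
As $H^-\le H^+$, they agree a.s. at time $t$. The remaining claims follow from (3.4) and the first paragraph. ∎

## 4 Execution without delay

By (2.4), the input depends on the position. Closing the loop therefore leads to an SDE whose drift involves $H[X]$. This functional is in general discontinuous, and we shall use only its monotonicity.

### 4.1 SDEs with monotone path-dependent drift

**Theorem 4.1.** *Let $K:[0,\infty)\times\mathcal C\to\mathbb R$ be bounded, Borel and non-anticipative, with $x_t+K_t[x]\le x'_t+K_t[x']$ whenever $x\le x'$. Let $\beta:\mathbb R^2\to\mathbb R$ be Lipschitz, and let $U$ be the Brownian motion with drift from (2.3). Then, for every $Z_0\in\mathbb R$, the equation*
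$$Z_t=Z_0+\int_0^t\beta\big(Z_s,K_s[U+Z]\big)\,ds \tag{4.1}$$
*has a strong solution, and pathwise uniqueness holds.*

With $\beta(z,\theta)=\pm\theta$, this covers $dX_t=B_t[X]\,dt+dW_t$ for every bounded, Borel, non-anticipative $B$ that is non-decreasing or non-increasing in the path.

*Proof.* We first show that two solutions are unlikely to separate shortly after any given stopping time. We then show that, if solutions were not strong, there would be a stopping time right after which they are likely to separate.

Fix $T$ and set the drift in (4.1) to zero after $T$. It suffices to treat this equation. For $x\in\mathcal C$ let $z[x]$ solve $\dot z=\mathbf 1_{\{t\le T\}}\beta(z,K_t[x])$ with $z_0=Z_0$. In terms of $X=U+Z$, equation (4.1) reads $X=U+z[X]$. This is an SDE with additive noise and a bounded non-anticipative drift.

By Girsanov's theorem it has a weak solution, and the law of $(W,X)$ is unique. For each solution there is a measure $\mathbb Q\sim\mathbb P$, with $\|d\mathbb P/d\mathbb Q\|_{L^2(\mathbb Q)}\le C$, under which $X$ is a Brownian motion with the drift and volatility of $U$. Note also that $W$ is a non-anticipative function of $X$. Below, $C$ denotes constants that depend only on the data and on $T$.

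*Step 1.* Let $X,X'$ be solutions driven by the same $W$. Let $\rho\le T$ be a stopping time with $X=X'$ on $[0,\rho]$. We claim that
$$\mathbb P\big[X_t\ne X'_t\text{ for some }t\le\rho+u\big]\le Cu^{1/4},\qquad 0<u\le1. \tag{4.2}$$
Put $\ell_t:=((t-\rho)^+)^{3/4}$ and, for $r>0$,
$$D^r_t:=K_t[X+r\ell]-K_t[X-r\ell]+2r\ell_t\ \ge0 .$$
Under $\mathbb Q$ and given $\mathcal F_\rho$, the laws of $X\pm r\ell$ on $[0,\rho+s]$ are Cameron–Martin shifts of each other. By Pinsker's inequality, their total variation distance is at most $Cr\|\dot\ell\|_{L^2[\rho,\rho+s]}\le Crs^{1/4}$. Since $K$ is bounded,
$$\mathbb E_{\mathbb Q}\big[D^r_{\rho+s}\big]\le Crs^{1/4},\qquad 0<s\le1. \tag{4.3}$$

Let $\tau_r:=\inf\{t>\rho:|X_t-X'_t|\ge r\ell_t\}$. Then $\tau_r>\rho$, because $X-X'$ is Lipschitz. Up to time $\tau_r$, both solutions lie between $X-r\ell$ and $X+r\ell$. Monotonicity gives $|K_t[X]-K_t[X']|\le D^r_t+r\ell_t$ for $t\le\tau_r$. On $\{\tau_r\le\rho+u\}$, equation (4.1) therefore yields
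$$r\ell_{\tau_r}\le C\int_\rho^{\tau_r}(D^r_t+r\ell_t)\,dt,\qquad\text{hence}\qquad r\le C\int_0^u\big(s^{-3/4}D^r_{\rho+s}+r\big)\,ds,$$
where we divided by $\ell_{\tau_r}\ge\ell_t$. By (4.3), $\mathbb Q[\tau_r\le\rho+u]\le C\sqrt u$ uniformly in $r$. As $r\downarrow0$, these events increase to the event in (4.2). The Cauchy–Schwarz inequality gives (4.2).

*Step 2.* Let $\nu(W,\cdot)$ be the conditional law of $X$ given $W$. As in the Yamada–Watanabe construction [RY99, Sect. IX.1], take two solutions $X,X'$ driven by $W$ that are conditionally independent given $W$. Put
$$m_t:=\nu\big(W,\{x:x=X\text{ on }[0,t]\}\big),\qquad \tau:=\inf\{t\ge0:m_t\le\tfrac12\},$$
and define $m',\tau'$ in the same way from $X'$.

The process $m$ is non-increasing. The increments of $W$ after $t$ are independent of $\mathcal F_t$, so the conditional law of $X|_{[0,t]}$ given $W$ depends only on $W|_{[0,t]}$. Hence $m$ is adapted to the augmented natural filtration $\mathbb F^X$ of $X$, and $\tau$ is an $\mathbb F^X$-stopping time.

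Suppose that $\rho\le T$ is an $\mathbb F^X$-stopping time with $X=X'$ on $[0,\rho]$. By conditional independence, the left side of (4.2) equals $\mathbb E[1-m_{\rho+u}]$, which is at least $\frac12\mathbb P[\tau\le\rho]$. Letting $u\downarrow0$, we obtain
$$\tau>\rho\quad\text{a.s.} \tag{4.4}$$
In particular $\tau>0$, and likewise $\tau'>0$.

For $t<\tau\wedge\tau'$, the paths $X|_{[0,t]}$ and $X'|_{[0,t]}$ each carry more than half of the conditional mass. So $X=X'$ on $[0,\tau\wedge\tau')$.

Under $\mathbb Q$ the filtration $\mathbb F^X$ is Brownian, so all its stopping times are predictable. Thus there are stopping times $r_n$ of the right-continuous canonical filtration on $\mathcal C$ with $r_n(X)<\tau$ and $r_n(X)\uparrow\tau$ a.s. (see [JS03, Lemma I.1.19] for removing the null sets from the filtration). As $(W,X')$ has the law of $(W,X)$, also $r_n(X')\uparrow\tau'$ a.s.

On $\{\tau\le\tau'\}$ the two paths agree beyond time $r_n(X)$. This forces $r_n(X')=r_n(X)$ for all $n$, and hence $\tau'=\tau$. By symmetry, $\tau=\tau'$ a.s.

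We can now apply (4.4) with $\rho=\tau\wedge T$ and conclude that $\tau>T$. So $X=X'$ on $[0,T]$, and then everywhere. Hence $\nu(W,\cdot)$ is a Dirac measure. Since the law of $(W,X)$ is unique, every solution is the same non-anticipative function of $W$. ∎

### 4.2 Existence and uniqueness of the instantaneous execution

**Theorem 4.2.** *Let $\varphi$ be a rule and let Assumption 2.1 hold. Then $\varphi$ has exactly one instantaneous execution $\Theta$, up to indistinguishability. Its log price is $P=H[X]$. In particular, $P_0=p^*$, there is a.s. no jump at any fixed time $t>0$, and $\varphi_p(t,P_t)\le1$ for all $t\ge0$.*

*Proof.* By Lemma 3.3, Theorem 4.1 applies to
$$K_t[x]:=\mathbf 1_{\{t>0\}}\big(H^+_t[x]-x_t\big),\qquad \beta(z,\theta):=-h(z+\theta),\qquad Z_0:=Y_{0-}-\Theta_{0-}. \tag{4.5}$$
Let $Z$ be the solution and $X=U+Z$. By Lemma 3.4, $X$ is a.s. good. So $\Theta:=H[X]-X$ is adapted and càdlàg, and it satisfies (E) and (J). It equals $K[X]$ outside a countable set of times. Hence (2.4) holds, and $X$ is indeed the input of $\Theta$.

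Conversely, let $\Theta$ be an instantaneous execution, with input $X$ and log price $P$. By (E) it is bounded, so $X$ is a.s. good. We check that $q(t):=P_{t-}\vee P_t$ is a subsolution. It is upper semicontinuous, and (a) follows from (E). If $q(s)<c<q(t)$ with $0\le s<t$, then $r:=\inf\{r'\ge s:P_{r'}\ge c\}$ lies in $[s,t]$ and satisfies $P_{r-}\le c\le P_r$. So $e^X(r,c)\ge0$ by (E) and (J), which proves (b).

Likewise $P_{t-}\wedge P_t$ is a supersolution. Therefore $H^-[X]\le P\le H^+[X]$, which gives $P=H[X]$. Thus $Z$ solves (4.1) with the data (4.5), and uniqueness follows from Theorem 4.1. The last assertions come from (3.4) and Lemma 3.4. ∎

## 5 Stability of the proceeds in the $M_1$ topology

Fix $T>0$. To allow for a jump at time $0$, we use extended paths on $[-1,T]$, as in [BBF19, Rem. 3.6]. As there, elements of the Skorokhod space are left-continuous at the terminal time.

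We use the following criterion [Whi02, Thm. 12.5.1]. One has $y_n\to y$ in $M_1$ if and only if $y_n(t)\to y(t)$ on a dense set containing both endpoints and
$$\operatorname{dist}\big(y_n(t^n_2),\,[y_n(t^n_1),y_n(t^n_3)]\big)\to0\quad\text{whenever }t^n_1<t^n_2<t^n_3\text{ and }t^n_3-t^n_1\to0. \tag{5.1}$$
Here $[a,b]$ is the segment between $a$ and $b$. It follows that $M_1$ convergence is preserved under composition with a continuous monotone function. It is also preserved under addition of a sequence that converges uniformly to a continuous path.

### 5.1 Convergence for a given input

Section 3 determines where the delayed price goes. For $M_1$ convergence we also need that it gets there monotonically.

**Proposition 5.1.** *Let Assumption 2.1 hold, and let $\varphi_p\ge-\gamma$ and $k_\gamma\ge0$. Let $x$ be good, with $x_0=X_0$ and $H[x]$ continuous at $T$. If $x^n\to x$ in $\mathcal C$ and $\varepsilon_n\to0$, then $p^n:=p^{\varepsilon_n}[x^n]\to H[x]$ in $M_1$.*

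*Proof.* We first note that
$$t_n\to t\quad\Longrightarrow\quad\text{all limit points of }p^n(t_n)\text{ lie between }H_{t-}\text{ and }H_t. \tag{5.2}$$
For $t>0$ this follows from $H^-\le\underline p\le\overline p\le H^+$ and (3.4). For $t=0$ it follows from the last assertion of Lemma 3.2, with the levels in (3.5). For $t<0$ it is trivial. In particular, $p^n\to H$ at all continuity points of $H$.

Suppose that (5.1) fails. Along a subsequence, $t^n_i\to t$ and $p^n(t^n_i)\to q_i$, where $q_2$ is not between $q_1$ and $q_3$. By (5.2), $H$ jumps at $t$. By symmetry we may assume that $p_-:=H_{t-}<p_+:=H_t$.

Either $q_1>q_2$ or $q_2>q_3$. Choose a level $c$ strictly between the two values concerned, with $e^x(t,c)\ne0$. Then $c\in(p_-,p_+)$. Taking last passage times at $c$, we find times $0<r_n<t_n$, both tending to $t$, such that
$$p^n(r_n)=c,\qquad p^n\le c\ \text{ on }[r_n,t_n],\qquad \lim_n p^n(t_n)<c. \tag{5.3}$$

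We now rescale time around $r_n$. By (2.5) and the continuity of translations in $L^1$, the functions $u\mapsto p^n(r_n+\varepsilon_nu)$ are locally equicontinuous. Along a further subsequence they converge locally uniformly to some $v:\mathbb R\to[p_-,p_+]$, and $-r_n/\varepsilon_n\to u_0\in[-\infty,0]$. If $u_0$ is finite, then $t=0$ and $v=p_-$ on $(-\infty,u_0]$. Passing to the limit in (3.1) gives
$$v=k_\gamma*\big(v+\mathbf 1_{(u_0,\infty)}\,b(v)\big),\qquad b(p):=\frac{e^x(t,p)}{1+\gamma}. \tag{5.4}$$

We check the hypotheses of Lemma A.2. We have $b'\ge-1$, and $b\ge0$ on $[p_-,p_+]$ by (J). Hence $b'=0$ at the interior zeros of $b$. If $t>0$, then $b(p_-)=0$ by (E) and $b'(p_-)\le0$ by (3.4), so $b'(p_-)=0$. If $t=0$, then $b(p_-)\ne0$, because $p^*=p_+\ne p_-$.

By Lemma A.2, $v$ is non-decreasing. If $(t_n-r_n)/\varepsilon_n$ had a finite limit point $u$, then (5.3) would give $v(u)<c=v(0)$. So this ratio tends to infinity, and $v=c$ on $[0,\infty)$. Letting $u\to\infty$ in (5.4) gives $b(c)=0$, contrary to the choice of $c$. ∎

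### 5.2 Main stability result

**Theorem 5.2.** *Consider the model (2.1) with fixed $\mu,\sigma,\lambda,h$ and $T$. For a kernel $k$ and $\gamma\ge0$, the following are equivalent.*

1. *$k_\gamma\ge0$.*
2. *For every rule with $\varphi_p\ge-\gamma$ and every initial state satisfying Assumption 2.1,*
$$\Theta^\varepsilon\to\Theta,\qquad S^\varepsilon\to S,\qquad L(\Theta^\varepsilon)\to L(\Theta)\qquad\text{as }\varepsilon\downarrow0,$$
*each in $M_1$ on $[-1,T]$, in probability. Here $\Theta$ is the instantaneous execution.*
3. *For every such rule and initial state, $L(\Theta^{\varepsilon_n})$ has a limit in $M_1$, in probability, along some sequence $\varepsilon_n\to0$.*

*Proof.* *1 implies 2.* Let $\varepsilon_n\to0$. The processes $Z^{\varepsilon_n}$ are uniformly Lipschitz on bounded intervals, so the laws of $(W,Z^{\varepsilon_n},Z)$ on $\mathcal C^3$ are tight. Let $(\tilde W,\tilde Z,\tilde Z')$ be a limit point, realized as an almost sure limit by Skorokhod's representation theorem.

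Independence of the future increments of $W$ from the past passes to the limit. Thus $\tilde W$ is a Brownian motion for the filtration generated by the triple. By Lemma 3.4, $\tilde X=\tilde U+\tilde Z$ is a.s. good. Recall that $\Theta^\varepsilon=p^\varepsilon[X^\varepsilon]-X^\varepsilon$. By (5.2), the positions converge to $H^+[\tilde X]-\tilde X$ outside a countable set of times.

Dominated convergence in (2.4) shows that $\tilde Z$ solves (4.1) with the data (4.5). So does $\tilde Z'$, and Theorem 4.1 gives $\tilde Z=\tilde Z'$. Hence $Z^{\varepsilon_n}\to Z$ in $\mathcal C$, in probability, on the original space.

Pass to a subsequence along which this convergence is almost sure. Proposition 5.1 and Theorem 4.2 give $P^{\varepsilon_n}\to P$ in $M_1$ a.s. The same then holds for $\Theta^{\varepsilon_n}=P^{\varepsilon_n}-X^{\varepsilon_n}$ and $S^{\varepsilon_n}=\exp(\lambda P^{\varepsilon_n})$.

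The impact processes are uniformly bounded on $[0,T]$ and converge $\mathbb P\otimes dt$-a.e. So the two integrals in (2.2) converge uniformly, in probability, to continuous limits. Therefore $L(\Theta^{\varepsilon_n})\to L(\Theta)$ in $M_1$, in probability. Every sequence $\varepsilon_n\to0$ has such a subsequence, which proves 2.

*2 implies 3* is clear.

*3 implies 1.* Suppose that $k_\gamma\ge0$ fails. Then $v(u):=\int_0^uk_\gamma$ is not non-decreasing. By (2.6),
$$v(u)=\int_0^uk(u-r)\big(1+\gamma-\gamma v(r)\big)\,dr. \tag{5.5}$$
This rules out $v\le0$ on all of $[0,\infty)$, so $v$ is not non-increasing either. Hence there are $0\le u_1<u_2<u_3$ such that $v(u_2)$ is not between $v(u_1)$ and $v(u_3)$.

Choose a time-independent rule with $-\gamma\le\varphi'\le0$ and $\varphi(p)=1+\gamma-\gamma p$ on $v([0,u_3])$. Let $\bar S_0=1$ and $Y_{0-}=\Theta_{0-}=0$. Assumption 2.1 holds, since $\Gamma_p\ge1$.

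We have $\sup_{u\le u_3}|X^\varepsilon_{\varepsilon u}|\to0$. Comparing (2.5) with (5.5) by Gronwall's lemma gives $P^\varepsilon_{\varepsilon u}\to v(u)$ for $u\le u_3$. By (2.2),
$$L_{\varepsilon u_i}(\Theta^\varepsilon)\to-\big(e^{\lambda v(u_i)}-1\big)/\lambda\quad\text{in probability},\qquad i=1,2,3.$$
So every sequence $\varepsilon_n\to0$ has a subsequence along which the distance in (5.1), at the times $\varepsilon_nu_i$, tends a.s. to a positive constant. This contradicts 3. ∎

The condition on the kernel has a probabilistic meaning. Following [KMM84], a law is *geometrically infinitely divisible* if, for each $q\in(0,1)$, it has the form $\sum_{n\ge1}q(1-q)^{n-1}\nu^{*n}$ for some probability measure $\nu$.

**Corollary 5.3.** *For a kernel $k$, the convergence in Theorem 5.2 holds for all rules and all initial states satisfying Assumption 2.1 if and only if $k$ is geometrically infinitely divisible. For non-decreasing rules, under Assumption 2.1, it holds with every kernel.*

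*Proof.* With $q=1/(1+\gamma)$, equation (2.6) reads $k=qk_\gamma+(1-q)k_\gamma*k$. If $k_\gamma\ge0$, iteration gives the required form with $\nu=k_\gamma$. Conversely, if $k$ has this form, then $q\nu\le k$. So $\nu$ has a bounded density on $(0,\infty)$, which solves (2.6). The first claim follows because every rule has a bounded slope. The second holds because $k_0=k$. ∎

**Remark 5.4** (Scope). The exponential shape of the impact lets the resilience term $Z$ and the noise $U$ enter the price only through their sum. This is what permits the changes of measure in Lemma 3.4 and Theorem 4.1. We do not treat the general impact functions of [BBF19], nor unaffected prices with jumps.

## 6 Application examples

### 6.1 When a rule causes crashes

Let $\varphi$ be independent of time, and let Assumption 2.1 hold. If $\varphi'\le1$, then $\Gamma$ is strictly increasing and $P=\Gamma^{-1}(X)$ has no jumps after time $0$.

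If $\varphi'(c)>1$ for some $c$, then by Theorem 4.2 the price never takes the value $c$. But $|P-X|\le R$, and $X_T$ has full support. So $P$ jumps across $c$ during $(0,T]$ with positive probability.

For instance, suppose that $\Gamma'<0$ on $(p_1,p_2)$ and $\Gamma'>0$ outside $[p_1,p_2]$, and start in equilibrium above $p_2$. By (E) and (J), the price follows the upper branch of equilibria until $X$ first reaches $\Gamma(p_2)$. The input passes below this level immediately, so at that time the price drops to the point $p_0<p_1$ with $\Gamma(p_0)=\Gamma(p_2)$. It returns to the upper branch only when $X$ has risen to $\Gamma(p_1)$.

### 6.2 Two stages of delay

Suppose that the delay is the sum of two independent exponential times with rates $a$ and $b$, say for processing and for filling an order. The Laplace transform of $k_\gamma$ is
$$\frac{(1+\gamma)ab}{z^2+(a+b)z+(1+\gamma)ab}.$$
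If the denominator has real roots, $k_\gamma$ is again the density of a sum of two exponential times. Otherwise it is a damped sine. So the kernel is stable for all rules of slope at least $-\gamma$ if and only if
$$\gamma\le\frac{(a-b)^2}{4ab}.$$
The threshold depends only on the ratio of the two rates. A single exponential stage is stable for all rules, while two equal stages have threshold zero.

### 6.3 Execution over a finite window

A geometric sum of positive terms is unbounded. Hence a kernel with bounded support satisfies $k_\gamma\ge0$ for no $\gamma>0$. In this case the instability appears at every jump that ends where the rule has negative slope.

**Proposition 6.1.** *Let the kernel $k$ have bounded support, and let Assumption 2.1 hold. Almost surely on the event that $\Theta$ jumps at some $t\in[0,T)$ with $\varphi_p(t,P_t)<0$, there is no sequence $\varepsilon_n\to0$ with $\Theta^{\varepsilon_n}\to\Theta$ in $M_1$.*

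*Proof.* Fix a path for which there is such a sequence, and let the jump be upward, say. Then $X^{\varepsilon_n}\to X$ uniformly on $[0,T]$, by (2.4) and Gronwall's lemma. Choose $c\in(\Theta_{t-},\Theta_t)$ such that $\varphi(t,X_t+\theta)>\Theta_t$ for $\theta\in[c,\Theta_t)$. Choose times $0<r_n\to t$ with $\Theta^{\varepsilon_n}_{r_n}=c$.

Let $v$ be a locally uniform limit point of $u\mapsto\Theta^{\varepsilon_n}_{r_n+\varepsilon_nu}$. Then $v$ is continuous and $v(0)=c$. By (5.1), with $t_1^n=r_n$ and $t_3^n\downarrow t$ slowly through continuity points of $\Theta$, we have $c\le v\le\Theta_t$ on $[0,\infty)$. If $d$ is the right endpoint of the support of $k$, then (2.5) gives
$$v(d)=\int_0^dk(u)\,\varphi\big(t,X_t+v(d-u)\big)\,du>\Theta_t,$$
a contradiction. ∎

In the example of Section 6.1, this event has positive probability if $\varphi'(p_0)<0$, that is, if the crash is stopped by bargain buying. The next example shows that the overshoot can also have a lasting effect.

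**Example 6.2** (The moving average can select another equilibrium). Let $k=\mathbf 1_{(0,1)}$, $\gamma>0$, $\bar S_0=1$ and $Y_{0-}=\Theta_{0-}=0$. The number $\kappa:=(1+1/\gamma)(1-e^{-\gamma})$ lies in $(1,1+\gamma)$. Fix $c\in(1,\kappa)$ and $N>1+\gamma$. Take a time-independent rule with
$$\varphi'\ge-\gamma,\qquad \varphi\le N,\qquad \varphi(p)=1+\gamma-\gamma p\ \text{ near }[0,1],\qquad \varphi=N\ \text{ on }[c,\infty).$$
Then $p^*=1$ and Assumption 2.1 holds. The instantaneous execution buys one share at time $0$, so $L_t(\Theta)\to-(e^\lambda-1)/\lambda$ as $t\downarrow0$.

On $[0,\varepsilon]$ we have $\varepsilon\dot\Theta^\varepsilon=\varphi(P^\varepsilon)$. Hence $\Theta^\varepsilon_\varepsilon\to v(1)$, where $v'=\varphi(v)$ and $v(0)=0$. Since $\varphi(p)\ge1+\gamma-\gamma p$ for $p\ge0$, we have $v(1)\ge\kappa$. For $t>\varepsilon$,
$$\varepsilon\dot\Theta^\varepsilon_t=\varphi(P^\varepsilon_t)-\varphi(P^\varepsilon_{t-\varepsilon}),$$
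which is non-negative whenever $P^\varepsilon_t\ge c$.

There is a stopping time $\zeta>0$ such that $|X^\varepsilon|\le(\kappa-c)/3$ on $[0,\zeta]$ for all $\varepsilon$. For small $\varepsilon$ it follows that $P^\varepsilon\ge c$ on $[\varepsilon,\zeta]$, and hence $\Theta^\varepsilon=N$ on $[2\varepsilon,\zeta]$. By (2.2), for $t>0$,
$$L_t(\Theta^\varepsilon)\to-(e^{\lambda N}-1)/\lambda\quad\text{in probability on }\{t<\zeta\}.$$
Thus, for any $\gamma>0$, a rule of slope at least $-\gamma$ can make the moving average miss the proceeds of the instantaneous execution by an arbitrarily large amount.

## A Appendix

For a kernel $k$ put $\bar k(u):=\int_u^\infty k$ and $m:=\int_0^\infty\bar k$. Since $(\bar k*y)(t)=\int_0^\infty k(u)\int_{t-u}^ty(s)\,ds\,du$, we have
$$(\bar k*y)'=y-k*y \tag{A.1}$$
for every continuous $y$ that grows at $-\infty$ at a sufficiently small exponential rate.

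**Lemma A.1.** *For each kernel $k$ there is $\delta>0$, with $\int_0^\infty e^{\delta u}k(u)\,du<\infty$, that has the following property. If $y$ is continuous on a left half-line, $e^{\delta s}y(s)$ is bounded there and $y=k*y$, then $y$ is constant.*

*Proof.* Write $\hat k$ for the Laplace transform of $k$, and put $g:=\bar k-k$. The function
$$1+\hat g(z)=(1+z)\,\frac{1-\hat k(z)}{z}$$
is analytic on a half-plane $\operatorname{Re}z>-c'$ with $c'>0$, and tends to $1$ at infinity there. It equals $m$ at $0$. It has no other zeros in $\operatorname{Re}z\ge0$ either, because $|\hat k(z)|<1$ for $z\ne0$ in this region. Hence it has no zeros in $\operatorname{Re}z\ge-\delta$ for small $\delta>0$.

The half-line Paley–Wiener theorem [GLS90, Thm. 2.4.1] states that if $a\in L^1(0,\infty)$ and $1+\hat a$ has no zeros in $\operatorname{Re}z\ge0$, then there is $r\in L^1(0,\infty)$ with $r+a*r=a$. Thus $f+a*f=0$ implies $f=0$ for every bounded $f$ on a left half-line. This applies to $a(u)=e^{\delta u}g(u)$.

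By (A.1), $\bar k*y$ is constant. After subtracting a constant from $y$, we may assume that it vanishes. Then $y+g*y=0$, so $f(s):=e^{\delta s}y(s)$ satisfies $f+a*f=0$. Hence $y=0$. ∎

Bounded solutions of equations like (5.4) are studied in [DK78] when $b$ has positive slope at the lower equilibrium. At the onset of a crash this slope is zero, which is the case treated next.

**Lemma A.2** (Transitions are monotone). *Let $k$ be a kernel and $b\in C^1([p_-,p_+])$. Assume that $b\ge0$, that $b'\ge-1$, and that $b'=0$ at every zero of $b$ in $[p_-,p_+)$. Let $u_0\in[-\infty,\infty)$, and let $v:\mathbb R\to[p_-,p_+]$ be continuous, with $v=p_-$ on $(-\infty,u_0]$ and*
$$v=k*\big(v+\mathbf 1_{(u_0,\infty)}\,b(v)\big).$$
*Then $v$ is non-decreasing.*

*Proof.* Fix $d>0$, and put $w:=v(\cdot+d)-v$ and
$$\alpha(s):=1+\int_0^1b'\big(v(s)+rw(s)\big)\,dr .$$
The function $\alpha$ is bounded and non-negative. We have $w=k*j$, where $j=\alpha w$ on $(u_0,\infty)$ and $j\ge w\ge0$ on $(-\infty,u_0]$.

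If $w\ge0$ on some half-line $(-\infty,t_*]$ with $t_*\ge u_0$, then $w^-(t)\le C\int_{t_*}^tw^-$ for $t\ge t_*$. Gronwall's lemma then gives $w\ge0$ everywhere. This settles the case of finite $u_0$. For $u_0=-\infty$ it remains to find such a half-line.

*Step 1: the limit at $-\infty$.* By (A.1), $(\bar k*v)'=k*b(v)\ge0$. So $\bar k*v$ is non-decreasing and bounded, and $\int_{\mathbb R}b(v)<\infty$. Denote the limit of $\bar k*v$ at $-\infty$ by $m\pi$.

The function $v$ is uniformly continuous. Any locally uniform limit $y$ of translates $v(t_n+\cdot)$ with $t_n\to-\infty$ satisfies $b(y)=0$, and hence $y=k*y$. By Lemma A.1 it is constant, and so it equals $\pi$. Thus $v(s)\to\pi$ as $s\to-\infty$, and $b(\pi)=0$.

If $\pi=p_+$, then $\bar k*v\ge mp_+$, which forces $v\equiv p_+$. Otherwise $b'(\pi)=0$, so that $\alpha(s)\to1$ as $s\to-\infty$.

*Step 2: the sign of $w$.* We may assume that $w$ does not vanish identically on any left half-line. Take $\delta$ from Lemma A.1. Call $t$ a *record* if $w(t)\ne0$ and $e^{\delta s}|w(s)|\le e^{\delta t}|w(t)|$ for all $s\le t$. Since $w$ is bounded, there are records arbitrarily far to the left.

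Let $t_n\to-\infty$ be records, and put $y_n:=w(t_n+\cdot)/w(t_n)$. Then
$$y_n=k*\big(\alpha(t_n+\cdot)\,y_n\big),\qquad y_n(0)=1,\qquad |y_n(s)|\le e^{-\delta s}\quad(s\le0).$$
By Gronwall's lemma, the $y_n$ are uniformly bounded on $[0,1]$. They are locally equicontinuous on $(-\infty,1]$, by continuity of translations of $e^{\delta u}k(u)$ in $L^1$. Every limit point solves $y=k*y$, and so equals $1$ by Lemma A.1. Thus $y_n\to1$ uniformly on $[0,1]$.

Choose $\eta\in(0,1)$ with $(1-\eta)e^{\delta}>(1+\eta)e^{\delta/2}$. By the above, there is $t_*$ such that every record $t\le t_*$ satisfies
$$|w(t+s)/w(t)-1|\le\eta,\qquad 0\le s\le1.$$
For such $t$, the function $w$ has no zero in $[t,t+1]$. Moreover, the maximum of $e^{\delta s}|w(s)|$ over $[t,t+1]$ is attained in $(t+\frac12,t+1]$, at a new record.

Iterating from records arbitrarily far to the left, we see that $w$ has no zero in $(-\infty,t_*]$. Its sign there is positive, because $\bar k*w\ge0$ by Step 1. ∎
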